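# Sharp Budget Thresholds for the Perceptron with a Fixed-Size Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer, Kandola and Singer proposed a Perceptron that stores $n$ examples with unit weights and makes room for a new one by deleting the example of largest leave-one-out margin. We determine, to leading order, the budget it needs to guarantee finitely many mistakes. We do the same for the best deterministic deletion rule that, like theirs, ignores the incoming example. Let the instances lie in the unit ball, let $\beta$ be the update tolerance, and let $U$ bound the norm of the competitor. On separable data their rule is optimal in this class, with threshold $\min\{1+2\beta,2\}\,U^2$. When the competitor may have any finite hinge loss and $U\ge16$, no budget suffices for their rule. The best rule in the class then has threshold $2U^2$, twice the known lower bound for budget algorithms. Finally, on i.i.d. signed examples with a non-atomic law of full support on a finite-dimensional sphere, their classifier degenerates to the last inserted example for every $n\ge3$.

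## 1 Introduction and Motivation

A kernel Perceptron stores every example on which it updates, so its memory can grow without limit. Crammer, Kandola and Singer [2] addressed this by deleting examples that the rest of the cache already classifies well. For data in a ball of radius $R$ with margin $\gamma$, they proved that a variable-size cache holds at most $(R^2+2\beta)/\gamma^2$ examples. They also introduced a fixed-size version, which they did not analyze, and proposed the search for other deletion criteria as future work.

Later work obtained guarantees by changing the algorithm. Weston, Bordes and Bottou [8] observed that the criterion performs poorly on noisy data and replaced it. Panagiotakopoulos and Tsampouka [6] proved convergence for a related method with no hard budget. With a hard budget $n$ and $R=1$, the Forgetron [3] shrinks the weights and competes with vectors of norm $U\le\frac14\sqrt{(n+1)/\ln(n+1)}$. The Ahpatron [4] uses projections and reaches $U\le\frac14\sqrt n$. Deleting a random example gives bounds in expectation for $U<\sqrt n$ [1]; see also [7]. In the other direction, $n+1$ orthonormal examples defeat every algorithm whose classifier is spanned by $n$ examples, so $n+1>U^2$ is necessary [3]. We know of no stronger lower bound for the fixed-size algorithm of [2], and of no mistake bound for it once deletions begin.

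In this paper we ask how much a change of deletion criterion can achieve. The algorithm of [2] deletes before it inserts, and its choice ignores the incoming example. We call a deterministic rule with this property *blind*. Table 1 gives the budgets that are necessary and sufficient for finitely many mistakes.

| Deletion rule | Separable data | Every finite hinge loss |
|---|---|---|
| The rule of [2] | $\min\{1+2\beta,2\}\,U^2$ | no budget suffices |
| Best blind rule | $\min\{1+2\beta,2\}\,U^2$ | $2U^2$ |
| Best deterministic rule that sees the incoming example | $U^2$ | $U^2$ |

Table 1: Budget thresholds for the unit-weight Perceptron, to leading order as $U\to\infty$. The lower bound in the last row is from [3].

For $\beta\le1/2$, the cache bound of [2] thus turns out to be the budget that every blind rule requires. The last column holds even for the classical Perceptron, $\beta=0$, where it separates blind rules from random deletion by a factor of two. The last row gives a deterministic mistake bound for every $U<\sqrt{n+1}$, although its dependence on the loss is worse than in [3, 4].

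Our lower bounds rest on one move. The adversary presents the mirror image of the example that is about to be deleted. This causes a mistake and leaves every inner product in the cache unchanged.

Sec. 2 defines the algorithms and Sec. 3 proves the entries of Table 1. Sec. 4 shows that the rule of [2] also fails without an adversary. Sec. 5 lists what remains open.

## 2 Problem Setting and Algorithms

Instances satisfy $\|x_t\|\le1$ and labels are $y_t=\pm1$. We work with the signed examples $z_t=y_tx_t$, and any labels may be attached to the sequences we construct. The classifier $w$ is the sum of the cached examples. Round $t$ is a *mistake* if $w\cdot z_t\le0$.

A *competitor* is a vector $u$ with $\|u\|\le U$. Its losses are $\ell_t=\max\{0,1-u\cdot z_t\}$. Total loss zero means that the data are separable with margin $1/U$. Throughout, $n\ge3$, $U\ge2$, and
$$\kappa=\min\{1+2\beta,\,2\}.$$

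---

**Input:** Tolerance $\beta\ge0$, budget $n$.
**Initialize:** $n$ empty slots, $w=0$.
**Loop:** For $t=1,2,\dots$

- Predict with $w$ and observe $z_t$.
- If $w\cdot z_t\le\beta$, update:
    1. If the cache is full, overwrite the victim with $z_t$. Otherwise put $z_t$ in the first empty slot.
    2. Set $w$ to the sum of the cache.
    3. If the cache is now full, name the next victim.

Figure 1: The fixed-size Perceptron with a blind deletion rule.

---

A *blind rule* is any deterministic way of carrying out step 3. It may use the entire history. A *Gram rule* is a blind rule in which the victim's slot is a fixed function of the Gram matrix of the cache, indexed by slots.

The *leave-one-out margin* of a cached example is $\mu_j=z_j\cdot(w-z_j)$. The *margin rule* names an example that maximizes $\mu_j$, with ties broken by any function of the history. With this rule, Fig. 1 is the algorithm in Fig. 3 of [2].

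The *core* of a full cache consists of the $n-1$ examples other than the victim, and $v$ denotes their sum.

We also consider a *look-ahead* version. On an update with a full cache, it first adds $z_t$ and then deletes one of the $n+1$ candidates, possibly $z_t$ itself. In this version the core is the whole cache, so $v=w$.

## 3 Analysis

Our upper bounds use a potential that is implicit in the telescoping argument of [2]. For a list $S$ of examples with sum $w_S$, let
$$F(S)=\|w_S\|^2-\sum_{j\in S}\|z_j\|^2=\sum_{j\in S}\mu_j ,$$
where the $\mu_j$ are computed within $S$. Then
$$F(S+z)=F(S)+2z\cdot w_S,\qquad F(S-z_j)=F(S)-2\mu_j,\qquad F(S)\ge\|w_S\|^2-|S|. \tag{1}$$
In particular, the first full cache has $F\le2\beta n$.

By (1), the margin rule keeps the core of least potential. The first theorem turns this into a mistake bound. Part (a) is the classical argument of [5]. Parts (b) and (c) show that, for $\beta\ge2$, the margin rule is guaranteed to stop erring on separable data exactly when $n>2U^2-2$. We write $(a)_+=\max\{a,0\}$ and $\ln_+a=\ln\max\{a,1\}$.

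**Theorem 1** *Suppose that some competitor has total loss at most $L$, and put $Q=(n-L)_+^2/(nU^2)$.*

*(a) If $Q>1+2\beta$, the cache never fills, so there are fewer than $n$ mistakes.*

*(b) Let $s=1-2/U^2$ if $L=0$, and $s=1$ otherwise. If $\Delta=Q-1-s>0$, the number of mistakes of the margin rule is at most*
$$n+1+\frac n2\ln_+\frac{\min\{2\beta,n\}}{\Delta}.$$

*(c) Conversely, if $\beta\ge2$ and $n\le2U^2-2$, the margin rule makes infinitely many mistakes on some sequence of total loss zero.*

**Proof:** Every full cache $C$ has $u\cdot w_C\ge n-L$, so (1) gives
$$F(C)\ge n(Q-1). \tag{2}$$
The first full cache has $F\le nb$, where $b=\min\{2\beta,n\}$. This proves (a).

For (b), note that any two examples satisfy $z\cdot z'\ge-s$. When $L=0$ this follows from $\|z+z'\|\ge2/U$.

Consider an update with core $D$, victim $e$ and new example $z$. The new cache is $C'=D+z$. Its core $D'$ minimizes $F$ among $n$ candidates. One candidate is $D$, and by (1) their average potential is $(1-2/n)F(C')$. Hence
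$$F(D')\le F(D),\qquad F(D')\le(1-2/n)F(C'). \tag{3}$$

Let $f_k$ be the value of $F(D)-(n-2)s$ just before the $k$th mistake made with a full cache. The same averaging, applied to the first full cache, gives $f_1\le nb$. At a mistake, $z\cdot v=z\cdot w-z\cdot e\le s$, and therefore $F(C')\le f_k+ns$. Now (2) gives $f_k\ge n\Delta$, and (3) gives $f_{k+1}\le(1-2/n)f_k$. If the $k$th such mistake occurs, then
$$\Delta\le b\exp(-2(k-1)/n).$$
Adding at most $n$ mistakes made while filling the cache proves (b).

For (c), put $\gamma=1/U$, fix a unit vector $\hat u$, and let $u=U\hat u$. Let $\xi_1,\dots,\xi_n\perp\hat u$ be the vertices of a regular simplex centered at the origin, with $\|\xi_j\|^2=1-\gamma^2$. Present the examples $z_j=\gamma\hat u+\xi_j$ in order. Each arrives with margin at most $n\gamma^2\le\beta$, so all are inserted and $w=n\gamma\hat u$.

Let $z_i$ be the victim and present $z_i'=\gamma\hat u-\xi_i$. Its margin is $n\gamma^2$, so it is inserted and $w$ becomes $n\gamma\hat u-2\xi_i$. For $j\ne i$ we now have
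$$w\cdot z_i'=n\gamma^2+2(1-\gamma^2)>n\gamma^2+\frac{2(1-\gamma^2)}{n-1}=w\cdot z_j .$$
Thus $z_i'$ is the next victim. Present $z_i$ again. Its margin is $(n+2)\gamma^2-2\le0$, so it is a mistake, and the original cache is restored. Repeat forever. ∎

To defeat rules about which we know nothing, we need a move that works for any victim.

**Lemma 1** *Let $z_1,\dots,z_n,u$ be linearly independent. Let $G$ be the Gram matrix of the $z_j$, and put $w=\sum_jz_j$, $\tau_j=u\cdot z_j$ and $\sigma=\|u\|^2-\tau^\top G^{-1}\tau$. Let $H_i$ be the span of $u$ and the $z_j$ with $j\ne i$. Let $h_i$ be the distance from $z_i$ to $H_i$, and let $z_i'$ be the reflection of $z_i$ in $H_i$. Then replacing $z_i$ by $z_i'$ preserves $G$ and $\tau$, and*
$$w\cdot z_i'=(G\mathbf 1)_i-2h_i^2,\qquad \frac1{h_i^2}=(G^{-1})_{ii}+\frac{(G^{-1}\tau)_i^2}{\sigma}. \tag{4}$$

**Proof:** The reflection is an isometry that fixes $H_i$, which proves the first claim. If $q$ is the component of $z_i$ orthogonal to $H_i$, then $z_i'=z_i-2q$ and $w\cdot q=h_i^2$. Finally, $1/h_i^2$ is the $i$th diagonal entry of the inverse Gram matrix of $(z_1,\dots,z_n,u)$, and block inversion gives the formula. ∎

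We therefore look for a cache in which every $h_i$ is close to 1 and every row sum of $G$ is below 2. The algorithm must also accept each example on arrival. A wide band matrix meets all three requirements.

**Theorem 2** *Let $N=\kappa U^2-4U^{3/2}$. If $\beta<1/2$, one may instead take $N=\kappa U^2-14/(1-2\beta)^3$.*

*(a) If $n\le N$, then for every blind rule there is a sequence of total loss zero on which every round after the $n$th is a mistake.*

*(b) If $L\ge0$ and $(n-L)_+^2\le nN$, then for every Gram rule, and for the margin rule with any tie-breaking, there is a sequence of total loss at most $L$ on which every round after the $n$th is a mistake.*

*The examples are unit vectors in $\mathbb R^{n+1}$, and these mistakes have strictly negative margin.*

**Proof:** Set $\varepsilon=\max\{1-2\beta,\,2/\sqrt U\}$ for the first choice of $N$, and $\varepsilon=1-2\beta$ for the second. The hypotheses imply $N\ge0$, which for the first choice forces $U\ge4$. In both cases $0<\varepsilon\le1$, $1-\varepsilon\le2\beta$, and
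$$N\le(2-\varepsilon)U^2-14/\varepsilon^3\le(2-\varepsilon)(U^2-7/\varepsilon^3). \tag{5}$$

*The matrix.* Let $p=\lceil2/\varepsilon^2\rceil\le3/\varepsilon^2$. Put $A_{jk}=(1-\varepsilon)/(2p)$ when $1\le|j-k|\le p$, and $A_{jk}=0$ otherwise. Let $G=I+A$.

The row sums of $A$ are at most $1-\varepsilon$. Hence $G$ is positive definite, and $G^{-1}$ has operator norm at most $1/\varepsilon$ on each of $\ell_1$, $\ell_2$ and $\ell_\infty$. Each row of $A$ has squared norm at most $1/(2p)\le\varepsilon^2/4$. The identity $G^{-1}=I-A+AG^{-1}A$ therefore gives
$$(G^{-1})_{jj}\le1+\varepsilon/4. \tag{6}$$

The vector $g=(2-\varepsilon)\mathbf 1-G\mathbf 1$ accounts for the band entries that fall outside the matrix. There are at most $p(p+1)$ of these, so $\|g\|_1\le p$. Consequently
$$\mathbf 1^\top G^{-1}\mathbf 1=\frac{n+\mathbf 1^\top G^{-1}g}{2-\varepsilon}\le\frac n{2-\varepsilon}+\frac3{\varepsilon^3}. \tag{7}$$

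*The competitor.* Put $\theta=1$ in case (a) and $\theta=(n-L)_+/n$ in case (b), so that $\theta^2n\le N$. Fix a slot $i$, to be chosen below. Let $\tau_i=1$ and $\tau_j=\theta$ for $j\ne i$. By (7) and the norm bounds,
$$\begin{aligned}\tau^\top G^{-1}\tau&=\theta^2\,\mathbf 1^\top G^{-1}\mathbf 1+2\theta(1-\theta)(G^{-1}\mathbf 1)_i+(1-\theta)^2(G^{-1})_{ii}\\&\le\frac{\theta^2n}{2-\varepsilon}+\frac{3\theta^2}{\varepsilon^3}+\frac{1-\theta^2}{\varepsilon}\ \le\ \frac{N}{2-\varepsilon}+\frac3{\varepsilon^3}.\end{aligned}$$
By (5), $\sigma=U^2-\tau^\top G^{-1}\tau\ge4/\varepsilon^3$. The matrix $\begin{pmatrix}G&\tau\\\tau^\top&U^2\end{pmatrix}$ is thus positive definite. It is the Gram matrix of some vectors $z_1,\dots,z_n,u\in\mathbb R^{n+1}$.

Since $|(G^{-1}\tau)_j|\le1/\varepsilon$, equations (4) and (6) give $1/h_j^2\le1+\varepsilon/2$. For every slot $j$,
$$w\cdot z_j'\le2-\varepsilon-\frac2{1+\varepsilon/2}<0. \tag{8}$$

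*The sequence.* Present $z_1,\dots,z_n$. Example $z_j$ arrives with margin $\sum_{k<j}A_{jk}\le(1-\varepsilon)/2\le\beta$, so all are inserted. From then on, always present the reflection of the current victim. By (8) this is a mistake. By Lemma 1 the update preserves $G$ and $\tau$, so (8) holds forever.

In case (a), $\tau=\mathbf 1$ and no example has any loss.

In case (b), for a Gram rule, take $i$ to be the slot that the rule selects on $G$. The victim is then always in slot $i$, where the loss is zero. The total loss is $(n-1)(1-\theta)\le L$.

For the margin rule with arbitrary tie-breaking, take $i$ to be a row of $G$ with maximal sum. Subtract a small $\delta>0$ from all off-diagonal entries outside row and column $i$. Slot $i$ becomes the unique maximizer of $\mu_j$, and the arrival margins do not increase. Positive definiteness and the strict inequality in (8) persist by continuity, so the same argument applies. ∎

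Theorems 1 and 2 locate the breakdown point of the margin rule. It stops erring if $L<n-U\sqrt{\kappa n}$. It can err forever once $L\ge n-\sqrt{nN}$, where $N=(1-o(1))\kappa U^2$, and no Gram rule does better. For $U\ge16$ we have $N\ge0$, so a total loss of $n$ defeats a budget of $n$, however large $n$ is.

A rule with memory can flush out old noise. The next theorem shows that it still needs a budget of about $2U^2$, even when $\beta=0$.

**Theorem 3** *Let $\beta\ge0$ and $n\le2U^2-4U$. For every blind rule there is a sequence of unit vectors in $\mathbb R^{n+1}$, of total loss $n$, on which every round after the $n$th is a mistake with strictly negative margin.*

**Proof:** Fix $u$ with $\|u\|=U$. Put $\omega=1/(2U^2)$ and $\varphi=(n-1)\omega\le1-2/U$. Call a family of unit vectors *regular* if each has inner product 1 with $u$ and every two have inner product $\omega$.

For a regular family of size $n$ we need $G=(1-\omega)I+\omega\mathbf 1\mathbf 1^\top$ and $\tau=\mathbf 1$. Then $G\mathbf 1=(1+\varphi)\mathbf 1$, and
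$$\sigma=U^2-\frac n{1+\varphi}=\frac{U^2(1-\varphi)-1}{1+\varphi}\ge\frac{2U-1}{1+\varphi}>0,$$
so such a family exists.

For $k\le n$, let $\rho_k$ be the distance of one member of a regular family of size $k$ from the span of $u$ and the other members. It depends only on $k$, and $\rho_k\ge\rho_n$. By (4),
$$\frac{1+\varphi}{\rho_n^2}\le\frac{1+\varphi}{1-\omega}+\frac1{2U-1}\le2-\frac1U+\frac1{2U-1}<2 .$$
Hence
$$\rho_k\ge\rho_k^2>(1+\varphi)/2>\varphi\qquad(1\le k\le n). \tag{9}$$

First present $n$ orthonormal vectors orthogonal to $u$, which we call outliers. All are inserted, and their total loss is $n$. We maintain the following invariant: the cache consists of a regular family of some size $k$, together with $n-k$ outliers orthogonal to that family.

If the victim belongs to the regular family, present its reflection in the span of $u$ and the other members. Its margin is $1+(k-1)\omega-2\rho_k^2$, which is negative by (9).

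If the victim is an outlier $e$, let $\bar z$ be the vector in the span of $u$ and the family that has inner product 1 with $u$ and $\omega$ with each member. Then $\|\bar z\|^2=1-\rho_{k+1}^2$. Present the unit vector $\bar z-\rho_{k+1}e$. It extends the regular family and is orthogonal to the remaining outliers. Its margin is $k\omega-\rho_{k+1}\le\varphi-\rho_{k+1}<0$.

In both cases the round is a mistake, the loss is zero, and the invariant is preserved. ∎

Adding one term to the margin rule matches this bound. The *age* $a_j$ of a cached example counts the mistakes made with a full cache in the rounds after its insertion, up to and including the current round.

Put $(m,s)=(n,1)$ for the blind version and $(m,s)=(n+1,0)$ for the look-ahead version. In each version the victim is chosen among $m$ candidates, and $z\cdot v\le s$ at every mistake made with a full cache. Suppose that $m>(1+s)U^2$, and define
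$$c=\frac m{U^2},\qquad\lambda=c-1-s,\qquad K=\frac c\lambda,\qquad\psi_j=\Big(1+\frac1{2m}\Big)^{a_j}.$$
The *aged rule* deletes a candidate that maximizes $2\mu_j+\lambda\psi_j$, where $\mu_j$ is computed within the $m$ candidates. Our analysis compares this choice with an average candidate, and so derandomizes the random deletion of [1].

**Theorem 4** *Suppose that $n>2U^2$ in the blind version, or $n+1>U^2$ in the look-ahead version. For every sequence and every competitor, the number of mistakes of the aged rule is at most*
$$2m+(1+2\beta)KU^2+12K\sum_t\ell_t\ln(3+8K\ell_t).$$
*Since $\ell_t\le1+U$, this is finite whenever the total loss is finite.*

**Proof:** Let $\Psi(S)=F(S)+\lambda\sum_{j\in S}\psi_j$. By (1), the rule keeps the core that minimizes $\Psi$. The first core has $\Psi\le(2\beta+\lambda)m$; in the blind version this follows by averaging over the candidates. Every core has $\Psi\ge-m$.

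An update that is not a mistake changes no ages, and the old core remains available. Such an update cannot increase $\Psi$.

Now consider a mistake with core $D$. Let $C'=D+z$, let $P=\sum_{j\in C'}\psi_j$ with the new ages, and let $D'$ be the new core. Insertion and aging give
$$\Psi(C')\le\Psi(D)+2s+\lambda+\frac{\lambda P}{2m}.$$
Comparison with the average candidate gives
$$\Psi(D')\le\Psi(C')-\frac{2F(C')+\lambda P}m .$$
From $\|w_{C'}-cu\|^2\ge0$ and $u\cdot w_{C'}\ge m-\sum_{j\in C'}\ell_j$ we obtain
$$F(C')\ge(c-1)m-2c\sum_{j\in C'}\ell_j .$$
Combining the three inequalities and dividing by $\lambda$ yields
$$1\le\frac{\Psi(D)-\Psi(D')}\lambda+\frac1m\sum_{j\in C'}\Big(4K\ell_j-\frac{\psi_j}2\Big). \tag{10}$$

Sum (10) over the mistakes made with a full cache, up to any finite time. The first terms contribute at most
$$(2\beta+\lambda+1)m/\lambda=m+(1+2\beta)KU^2.$$

In the second terms, example $j$ appears at most once with each age $a\ge0$. Its term is positive only if $(1+\frac1{2m})^a<8K\ell_j$. The number of such ages is at most
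$$1+(2m+1)\ln_+(8K\ell_j)\le3m\ln(3+8K\ell_j).$$
Example $j$ therefore contributes at most $12K\ell_j\ln(3+8K\ell_j)$. At most $m$ further mistakes occur while the cache fills. ∎

This proof does not use the assumption $U\ge2$.

## 4 Random Data

The sequences of Sec. 3 are adversarial. We now show that random noise also defeats the margin rule, which gives a rigorous counterpart to the observations of [8]. The potential of the core never increases, and noise keeps supplying ways to lower it. In the limit the $n-1$ core examples cancel.

**Theorem 5** *Let $n\ge3$, $\beta\ge0$ and $d\ge2$. Let the $z_t$ be i.i.d. with a law whose support is the whole unit sphere of $\mathbb R^d$ and whose atoms, if any, lie in an open hemisphere. Let $w_t$ be the classifier of the margin rule after round $t$, and let $z_t^{\rm last}$ be the most recently inserted example. Then $\|w_t-z_t^{\rm last}\|\to0$ almost surely.*

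The hypothesis holds, for instance, if the instances have a positive density on the sphere and the labels of a halfspace are flipped independently with any probability in $(0,1)$.

**Proof:** We use Lévy's form of the Borel–Cantelli lemma [9]: almost surely, infinitely many of a sequence of adapted events occur if the sum of their conditional probabilities given the past diverges.

The masses of hemispheres are bounded away from zero, so almost surely there are infinitely many updates. The assumption on atoms ensures that, almost surely, no nonempty finite set of examples sums to zero.

For unit vectors the core has $F=\|v\|^2-(n-1)$. By (3), $\|v\|$ decreases to a limit $r$. Since $w_t-z^{\rm last}_t$ is the core sum just before the latest update, it suffices to prove $r=0$.

List the core in order of arrival as $c_1,\dots,c_{n-1}$, let $e$ be the victim, and put $q_j=c_j-v$. Let the *state* $X_t$ consist of these $n$ examples and the unit directions $\hat w,\hat q_1,\dots,\hat q_{n-1}$ of $w,q_1,\dots,q_{n-1}$. States lie in a compact space. Let $\Omega$ be the set of their limit points. Every state in $\Omega$ has $\|v\|=r$.

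If $z$ is inserted, the candidate cores have sums $v$ and $z-q_j$. Hence at every update
$$\|z-q_j\|\ge r\qquad\text{for all }j. \tag{11}$$

For $X\in\Omega$, let $B(X)$ be the open hemisphere $\{z:\hat w\cdot z<0\}$. Apply Lévy's lemma to the events $\{X_t\in O,\ z_{t+1}\in O'\}$, where $O$ and $O'$ range over countable bases of open sets. Almost surely, for every $X\in\Omega$ and $z\in B(X)$, there are times along which $X_t\to X$ and $z_{t+1}\to z$. These rounds are eventually updates, so (11) holds for every $X\in\Omega$ and $z\in B(X)$.

Along a further subsequence, the position of the new victim is constant and $X_{t+1}$ converges to a state in $\Omega$. We call that state a *$z$-successor* of $X$. Its cache is the core of $X$ together with $z$.

We shall also use the fact that, for $q\ne0$, the only local minimum of $\|z-q\|$ on the sphere is at $z=q/\|q\|$. There are three cases to exclude.

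*Case $r>1$.* Take $X\in\Omega$ and $z=-v/r$. Then $w\cdot z\le1-r<0$, so $z\in B(X)$. Choose $j$ with $c_j\cdot v>0$. Then $\|z-q_j\|=\|(r-1)v/r-c_j\|<r$, contradicting (11).

*Case $0<r<1$.* Here $w$ and all the $q_j$ are nonzero on $\Omega$. Fix a core that occurs in $\Omega$, and let $E$ be the closed, nonempty set of victims with which it occurs. For $e\in E$ write $B(e)=\{z:(v+e)\cdot z<0\}$.

On the open set $B(e)$, equality in (11) can hold only at the points $\hat q_j$. For any other $z\in B(e)$, a $z$-successor must have victim $z$, because all other candidate cores have norm greater than $r$. Since $E$ is closed, $B(e)\subseteq E$.

Because $r<1$, we have $-e\in B(e)$ and $e\in B(-e)$. Thus $E$ is also open, and so it is the whole sphere. Every unit vector $z$ lies in $B(-z)$, so (11) holds for all $z$. Taking $z=\hat q_j$ gives
$$\big|\,\|c_j-v\|-\|c_j\|\,\big|\ge\|v\|,$$
which forces $c_j$ to be parallel to $v$. This holds for every $j$, so $r$ is an integer, a contradiction.

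*Case $r=1$.* We first show that every $X\in\Omega$ with $w\ne0$ has its core in $\{v,-v\}$. For such a state $w\cdot v=1+e\cdot v>0$, so $-v\in B(X)$. At $z=-v$ equality holds in (11), so this point is a local minimum. Therefore $q_j$ is zero or parallel to $v$, and $c_j=\pm v$.

A state with $w\ne0$ exists in $\Omega$: take a $z$-successor of any state, with $z\ne-v$. Fix such a state $X$. Its core sums to $v$, so some $c_j$ equals $v$, and then $q_j=0$.

Let $z\in B(X)\setminus\{v,-v\}$ and let $X'$ be a $z$-successor. Its classifier $v+z$ is nonzero, so its core is collinear. Since $n-1\ge2$, that core cannot contain $z$. The core is therefore unchanged along the subsequence, and $X'$ has $q_j=0$ and the same $\hat q_j$ as $X$.

At an actual update that inserts $z'$, we have $q_j\ne0$, and (11) reads $2\hat q_j\cdot z'\le\|q_j\|$. Passing to the limit at $X'$ gives $\hat q_j\cdot z'\le0$ for all $z'\in B(X')$. It follows that
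$$\hat q_j=\frac{v+z}{\|v+z\|}.$$
The left side is fixed by $X$, whereas the right side is an injective function of $z$. This is a contradiction, so $r=0$. ∎

The next example shows that an arbitrarily small contamination can raise the error from zero to nearly one half.

**Corollary 1** *Let $0<\gamma\le1/2$ and $z^\pm=(\gamma,\pm\sqrt{1-\gamma^2})$. Draw each example uniformly from $\{z^+,z^-\}$ with probability $1-\eta$, and uniformly from the unit circle with probability $\eta$. If $\eta=0$ and $n>2/\gamma^2-2$, the margin rule makes finitely many mistakes. If $0<\eta<1$, then for every $n\ge3$ and $\beta\ge0$,*
$$\liminf_{t\to\infty}\ \Pr[\text{round }t\text{ is a mistake}]\ \ge\ \tfrac12(1-\gamma)(1-\eta),$$
*although the fixed classifier $(1,0)$ has error $\eta/2$.*

**Proof:** The first claim follows from Theorem 1(b). For the second, let $J$ be the arc of unit vectors within angle $\pi\gamma/2$ of $(1,0)$. It excludes $z^\pm$ and has probability $\eta\gamma/2$. Every round is an update with conditional probability at least $\eta/2$. Summing over the time of the last update gives
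$$\Pr[z^{\rm last}_t\in J]\le\frac{\eta\gamma}2\sum_{k\ge0}\Big(1-\frac\eta2\Big)^k=\gamma .$$
A classifier that is correct on both $z^\pm$ lies within angle $\arcsin\gamma<\pi\gamma/2$ of $(1,0)$. By Theorem 5, with probability at least $1-\gamma-o(1)$, the vector $w_t$ errs on one of the two points. Each of them has mass $(1-\eta)/2$. ∎

## 5 Summary

On separable data, no blind criterion improves the leading term of the budget required by the rule of [2]. On noisy data that rule can fail at every budget, and so can every Gram rule. Taking age into account restores a mistake bound above budget $2U^2$, which is asymptotically optimal for blind rules. Inserting before deleting then lowers the requirement to $n+1>U^2$, exactly the limit identified in [3].

Our results concern the binary, unit-weight algorithm, and do not cover the MIRA variant used in the experiments of [2]. We have not shown that the logarithmic factors in Theorems 1 and 4 are necessary, and Theorem 5 gives no rate of convergence. The thresholds for randomized rules that ignore the incoming example also remain to be determined when $\beta>0$.
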